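# Reflective Langevin on Every Convex Action Set: Sharp Bias, Resonance, and Dimension-Free Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-free control draws softmax actions by Langevin steps that bounce off the boundary of the action set. The analysis that accompanies this sampler covers only the hypercube and omits the discretization bias. We determine the worst-case bias over all convex bodies. For a concave $G$-Lipschitz critic, temperature $\lambda$ and fixed step $\delta$ in dimension $d$, the bias in relative entropy is $O(d\,\delta G^2/\lambda^2)$. The factor $d$ is attained on a ball, where billiard paths resonate. Randomizing the step size removes it. The sampler then has the same dimension-free complexity as unconstrained subgradient Langevin, with no dependence on the inradius or on the regularity of the boundary. The bounds allow stochastic gradients and extend to semiconcave critics under a log-Sobolev inequality. Convexity of the action set cannot be dropped: on comb-shaped sets, the sampler produces the softmax policy at twice the intended temperature.

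## 1 Introduction

Softmax policies can be implemented without an actor by running Langevin dynamics on the critic. Since action sets are bounded, the sampler needs a boundary rule. Projection piles samples up on the boundary, so Deep Decoupled Softmax Q-Learning (DDSQ; Anonymous) uses specular reflection instead. That paper analyzes strongly concave critics on the hypercube and leaves general bounded action sets open.

There are two obstacles. First, its coupling argument needs reflection to be non-expansive, whereas billiards in convex bodies can be chaotic. Second, the argument treats the softmax policy as invariant for the discrete chain, which fails even on an interval (Remark 1). It has therefore been unclear what the sampler produces and what the constraint costs.

We answer both questions by tracking entropy along the billiard flow. Our contributions are as follows.

- **Every Convex Action Set.** In Section 3, we prove non-asymptotic bounds in relative entropy and Wasserstein distance. With randomized steps they contain no dimension factor. They also give a guarantee for softmax value iteration with a finite-step sampler.

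- **Sharp Bias and Resonance.** In Section 4, we show that the bias bound is optimal up to an absolute constant, in every dimension and for every amount of step randomization.

- **Temperature Doubling.** Also in Section 4, we construct connected non-convex sets on which the effective temperature approaches $2\lambda$. No bias bound that vanishes with the step size holds uniformly over bounded sets.

**Broader Relevance.** Known guarantees for projected and penalized Langevin algorithms on general convex bodies lose polynomial factors in the dimension and the accuracy, compared with the unconstrained theory. Our results show that with specular reflection and random steps, a convex constraint costs only an absolute constant in the iteration bounds of Durmus et al. (2019) for Lipschitz potentials. To our knowledge, this is the first dimension-free guarantee for an unadjusted Langevin algorithm on arbitrary convex bodies.

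## 2 Preliminaries

**Softmax Policies.** Fix a state and write $Q(a)$ for the critic on $\mathcal A\subset\mathbb R^d$. Let $u$ be the uniform law on $\mathcal A$ and let $\mu^*\propto e^{Q/\lambda}u$ be the softmax policy. We write $W$ for the Wasserstein-2 distance and set
$$S(\mu)=\mathrm{KL}(\mu\|u),\qquad F(\mu)=\mathrm{KL}(\mu\|\mu^*).$$
The log-Sobolev constant $C_{\rm LS}$ is the least constant for which $F(\mu)\le\frac12C_{\rm LS}\int|\nabla\log(d\mu/d\mu^*)|^2d\mu$ for all $\mu$. The letters $c,C$ denote positive absolute constants.

**Reflective Langevin Dynamics.** Let $\mathcal R(a,y)$ be the position at time one of a billiard particle started at $a$ with velocity $y$. The sampler is
$$y_k=\frac{t_k^2}{2\lambda}\,g_k+t_k\xi_k,\qquad a_{k+1}=\mathcal R(a_k,y_k),\qquad \xi_k\sim\mathcal N(0,I),\tag{1}$$
where $t_k^2$ is the step size and $g_k$ estimates $\nabla Q(a_k)$. DDSQ adapts this rule from Zheng et al. (2024). For $Q=0$ it is a Gaussian version of the billiard walk (Gryazina & Polyak, 2014).

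**Constrained Langevin Algorithms.** On $\mathbb R^d$, Durmus et al. (2019) proved dimension-free bounds for convex Lipschitz potentials, with an error of order $\delta$ in relative entropy. On convex bodies, the bounds for projection (Bubeck et al., 2018; Lamperski, 2021; Lehec, 2023) and penalization (Brosse et al., 2017) grow polynomially with $d$. For example, Lehec's Wasserstein error has order $\delta^{1/4}$, which leads to order $\epsilon^{-4}$ steps for accuracy $\epsilon$. Mirror-type schemes have weak order one for smooth boundaries and coefficients, with constants that depend on the domain (Bossy et al., 2004; Leimkuhler et al., 2023).

**SNIS Initialization.** DDSQ selects $a_0$ from $M$ uniform particles by self-normalized importance sampling (SNIS). Any such selection has law $\mu_0\le Mu$, so $S(\mu_0)\le\log M$.

## 3 Reflective Langevin Analysis

We treat fixed and random steps together.

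**Definition 1.** Given $\delta>0$ and a *jitter* $\rho\in[0,\frac12]$, let the $t_k$ be independent and uniform on $[(1-\rho)\sqrt\delta,\sqrt\delta]$. The *resonance factor* is
$$\theta=\min\{d,\rho^{-2}\}.$$
Thus $\theta=d$ for fixed steps, and $\theta\le4$ for $\rho=\frac12$.

**Assumption 1.** The set $\mathcal A$ is compact and convex, with nonempty interior and diameter $D$.

**Assumption 2.** The critic is $G$-Lipschitz, and $Q(a)+\frac m2|a|^2$ is concave for some $m\in\mathbb R$. Given $a_k$, the estimate $g_k$ is drawn from a fixed kernel, independently of everything else. It satisfies $|g_k|\le G$ and has mean $\nabla Q(a_k)$ wherever this gradient exists.

Assumption 2 covers the twin critic $\min\{Q_1,Q_2\}$ of two smooth networks. Put
$$\sigma^2=\frac{\delta G^2}{\lambda^2},\qquad \kappa=1+\frac{\max\{-m,0\}\,C_{\rm LS}}{\lambda},$$
so that $\kappa=1$ for concave critics. Let $P$ be the kernel of (1) and let $\mu_k=\mu_0P^k$. Moves without a reflection give $P$ a Doeblin minorization, so $\mu_k$ converges in total variation to a unique invariant density $\mu^\delta$.

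**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\sigma\le1$ and $S(\mu_0)<\infty$.*

*(i) Let $\tilde\mu_n=\sum_{k\ge0}\frac1n(1-\frac1n)^k\mu_k$ be the law after a geometric number of steps with mean $n-1$. Then*
$$F(\tilde\mu_n)\le C\kappa\left(\frac{D^2}{n\delta}+\frac{\theta S(\mu_0)}n+\theta\sigma^2\right),\qquad F(\mu^\delta)\le C\kappa\,\theta\sigma^2 .$$

*(ii) If $m>0$, the last iterate satisfies*
$$W^2(\mu_n,\mu^*)\le Ce^{-m\delta n/(6\lambda)}\big(W^2(\mu_0,\mu^*)+\theta\delta F(\mu_0)\big)+\frac{C\theta\delta G^2}{\lambda m}.$$

Take $\rho=\frac12$ and a uniform start. For concave critics, relative entropy $\epsilon\le1$ is reached in $O(G^2D^2/(\lambda^2\epsilon^2))$ expected steps. For strongly concave critics, Wasserstein error $\epsilon\le\sqrt{\lambda/m}$ is reached in $\tilde O(G^2/(m^2\epsilon^2))$ steps.

The proof (Appendices A.1–A.3) has three parts. First, billiard motion in a convex body obeys the transport inequality of the heat flow, up to the entropy stored in the velocity during the flight. Second, this entropy is controlled over the whole flight by its average over any time window, at a cost equal to the squared ratio of the two durations. Third, the entropy balance of one step controls such an average. Randomness in the speed provides a window of relative length $d^{-1/2}$, and jitter provides one of relative length $\rho$. This is the source of $\theta$.

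**Remark 1.** A bias term is necessary even on $[-1,1]$. After one step, the density is a mixture of folded Gaussians and has zero slope at both endpoints. The softmax density of a strongly concave critic cannot have this property. Hence $\mu^*P\ne\mu^*$, and the bias-free bound in Theorem 3(ii) of the DDSQ paper does not hold as stated.

Constant accuracy in relative entropy is enough for control. Let $\gamma$ be the discount factor. Let $\mathrm{Vol}(\lambda)$ be a lower bound, over states and iterations, on the volume of the actions whose value is within $\lambda$ of the maximum.

**Corollary 1.** *Run softmax value iteration with bounded rewards and bounded $Q_0$, replacing each softmax policy by $\tilde\mu_n$ with SNIS initialization. Suppose all $Q_k(s,\cdot)$ satisfy the assumptions above with common bounds $G$ and $\kappa$. If $\delta=c\lambda^2/(\kappa\theta G^2)$ and $n\ge C\kappa\theta(\kappa G^2D^2/\lambda^2+\log M)$, then*
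$$\limsup_{k\to\infty}\|Q^*-Q_k\|_\infty\le\frac{\gamma\lambda}{1-\gamma}\left(2+\log\frac{|\mathcal A|}{\mathrm{Vol}(\lambda)}\right).$$

## 4 Lower Bounds and Discussions

Both results below use the linear critic $Q(a)=Ga_1$ with exact gradients. From here on, subscripts on $a$ and $y$ denote coordinates.

**Resonance.** In a high-dimensional ball, a typical billiard path follows a great circle. If the step length is close to the circumference, the particle almost returns to its starting point. The noise then does little mixing, and the effect of the drift is amplified.

**Theorem 2.** *For every $d\ge1$, $\rho\in[0,\frac12]$ and $\delta>0$, there is a convex body in $\mathbb R^d$ on which*
$$\liminf_{G\to0}F(\mu^\delta)/\sigma^2\ge c\,\theta .$$

Together with Theorem 1, this shows that the supremum of $F(\mu^\delta)/\sigma^2$, over convex bodies and concave critics with $\sigma\le1$, has order exactly $\min\{d,\rho^{-2}\}$.

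**Non-Convex Action Sets.** Let $\mathcal A_{N,\eta}$ be the unit square with reflecting walls $\{i/N\}\times[\eta,1]$ for $0<i<N$. This comb is connected and has the same softmax policy as the square.

**Theorem 3.** *Fix $G,\lambda>0$ and $\rho$. Let $\eta\to0$, then $N\to\infty$, then $\delta\to0$. The invariant laws of (1) on $\mathcal A_{N,\eta}$ converge weakly to the density proportional to $e^{Q/(2\lambda)}$.*

In particular, every sufficiently small step size has a comb on which the bias exceeds a positive constant independent of $\delta$.

**Reflective, Kinetic and Proximal Samplers: A Comparison.** Specular reflection has been analyzed with a Metropolis correction (Chalkis et al., 2023) and in continuous-time kinetic dynamics (Eberle & Lörler, 2024; Du et al., 2026; Liu et al., 2026). Those processes preserve the target exactly, so the bias question does not arise for them. Proximal samplers achieve polylogarithmic dependence on the accuracy, but under constraints they must sample Gaussians restricted to the body (Gopi et al., 2022; Liu & Chewi, 2026). A step of (1) needs one gradient estimate and one billiard path.

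Our Lemma 2 adapts to billiards a computation of Lu (2026), who pairs the mean velocity with the Brenier displacement and bounds the resulting stress by entropy; see also Monmarché & Wang (2026). Proposition 1 follows the variational approach of Durmus et al. (2019). The main new ingredients are Lemmas 3 and 4, which control the entropy in the middle of a step from its endpoints.

## 5 Conclusion and Future Work

We have determined the worst-case bias of reflective Langevin sampling for concave critics on convex action sets, and shown that step randomization makes it dimension-free. Our bounds count calls to $\mathcal R$. A call costs $O(d)$ on a box, but we do not bound the number of bounces on a general body. For multimodal critics, $C_{\rm LS}$ can be exponentially large in $1/\lambda$. Selection among several step schedules, which DDSQ also uses, remains to be analyzed.

## A Proofs

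Dividing $Q,G,m$ by $\lambda$, we assume $\lambda=1$. Write $t=\sqrt\delta$, let $\mathsf t$ be a copy of $t_k$, and put $\bar\delta=\mathbb E\mathsf t^2\in[\delta/2,\delta]$. Let $\phi=\mathcal N(0,I)$.

We use the following facts from optimal transport (McCann, 1997; Ambrosio et al., 2008). The optimal map $T$ between Lebesgue densities $q$ and $\nu$ with finite second moments is the gradient of a convex function. Its distributional derivative dominates its almost-everywhere derivative $\nabla T\succeq0$, and $q=\nu(T)\det\nabla T$ holds $q$-almost everywhere. Also, $S$ is convex along Wasserstein geodesics in $\mathcal A$.

### A.1 Flights and Velocity Entropy

**The billiard flow.** The boundary of $\mathcal A$ has a unique normal $\mathsf n$ almost everywhere. Consider boundary points with unit velocities $v$, and weight surface measure by $|v\cdot\mathsf n|$. Crossing a chord and reflecting both preserve this finite measure. By Poincaré recurrence, the chord lengths of almost every orbit have infinite sum in both time directions. The flow is therefore defined almost everywhere for all times, and it preserves $u\otimes\psi$ for every rotation-invariant law $\psi$.

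Each velocity jump $\Delta V$ is an inward normal. Choose the origin so that $B(0,r)\subset\mathcal A$. Then $X\cdot V$ grows at rate $|V|^2$ between reflections and drops by at least $r|\Delta V|$ at each one. Thus, over a time interval of length $\ell$,
$$\sum|\Delta V|\le(\ell|V|^2+2D|V|)/r.\tag{2}$$
We use this only for integrability.

**Flights.** Call $\psi$ *admissible* if it is rotation invariant, has covariance $I$, and satisfies $\psi\le C_0\phi$. Here $C_0$ is an absolute constant large enough for the law used in Lemma 4. A *flight* is a random billiard trajectory $(X_s,V_s)_{s\in\mathbb R}$ whose initial law has finite relative entropy with respect to $u\otimes\psi$, for an admissible $\psi$. Let $p_s$ be the law of $X_s$, and define
$$H(s)=\mathrm{KL}\big(\mathrm{Law}(X_s,V_s)\,\|\,p_s\otimes\psi\big).$$
By invariance of $u\otimes\psi$ and the chain rule,
$$S(p_s)+H(s)\ \text{ is constant in }s.\tag{3}$$
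In particular, $H$ is bounded.

**Lemma 1.** *If $\psi$ is admissible and a law $\omega$ has mean $b$ and covariance $\Sigma$, then*
$$|b|^2+\operatorname{tr}\Sigma-d-\log\det\Sigma\le C\,\mathrm{KL}(\omega\|\psi).$$

*Proof.* Let $K=\mathrm{KL}(\omega\|\psi)$. Since Gaussians maximize entropy at given covariance, the left side is at most $2\mathrm{KL}(\omega\|\phi)\le2K+2\log C_0$. It remains to treat $0<K\le c$.

Let $f(v)=z\cdot v+v^\top Av-\operatorname{tr}A$, where $A$ is symmetric and $|z|^2+\|A\|_{\rm HS}^2\le1$. Then $\psi(f)=0$. Diagonalizing $A$ gives $\psi(e^{|f|/4})\le C_0\phi(e^{|f|/4})\le C$. Hence $\log\psi(e^{sf})\le Cs^2$ for $0\le s\le\frac18$. The entropy inequality with $s=\sqrt K$ gives $\omega(f)\le C\sqrt K$. Therefore
$$|b|^2+\|\Sigma+bb^\top-I\|_{\rm HS}^2\le CK.$$
For small $c$, it follows that $\|\Sigma-I\|_{\rm HS}^2\le CK\le\frac14$. Apply $x-\log(1+x)\le x^2$ to the eigenvalues of $\Sigma-I$. ∎

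**Lemma 2.** *Consider a flight and a law $\nu$ with $S(\nu)<\infty$. Let $T$ be the optimal map from $p_s$ to $\nu$. For every $h\in\mathbb R$,*
$$W^2(p_{s+h},\nu)\le W^2(p_s,\nu)+2h\,\mathbb E\big[V_s\cdot(X_s-TX_s)\big]+h^2\big(S(\nu)-S(p_s)\big)+Ch\int_s^{s+h}H(r)\,dr.$$

*Proof.* Put $w(s)=\frac12W^2(p_s,\nu)$. We first prove that, in the sense of distributions,
$$w''(s)\le CH(s)+S(\nu)-S(p_s).\tag{4}$$

**Step 1: Smoothing.** Assume for now that the speed is bounded. Let $R$ be logistic and $Z$ standard Gaussian, independent of each other and of the flight. Let $\zeta$ and $\varphi$ be the densities of $\epsilon R$ and $\epsilon Z$.

Let $q_s$ be the Lebesgue density of $X_{s+\epsilon R}+\epsilon Z$. Given that this variable equals $x$, let $b_s(x)$ and $\Sigma_s(x)$ be the mean and covariance of $V_{s+\epsilon R}$. The first derivatives of $b$ in $(s,x)$ are conditional covariances of bounded variables, because $X$, $V$ and $\zeta'/\zeta$ are bounded. So $b$ is smooth and bounded, with bounded first derivatives.

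Integration by parts along trajectories, justified by (2), gives
$$\partial_sq+\operatorname{div}(qb)=0,\qquad q(\partial_sb+b\cdot\nabla b)=f-\operatorname{div}(q\Sigma),$$
where
$$f_s(x)=\mathbb E\sum_r\zeta(r-s)\,\varphi(x-X_r)\,\Delta V_r$$
and the sum runs over reflection times.

**Step 2: Second variation.** Fix $s$. Let $\hat T$ be the optimal map from $q_s$ to $\nu$, and let $\Psi_h$ be the flow of $b$ from time $s$ to time $s+h$. The function
$$h\mapsto\tfrac12\int|\Psi_h-\hat T|^2q_s$$
is an upper bound for $\frac12W^2(q_{s+h},\nu)$, with equality at $h=0$. Its second derivative there is
$$\int q|b|^2+\int(x-\hat T)\cdot f-\int(x-\hat T)\cdot\operatorname{div}(q\Sigma).$$

The middle term equals
$$\mathbb E\sum_r\zeta(r-s)\,\Delta V_r\cdot\big(X_r-(\varphi*\hat T)(X_r)\big).$$
It is nonpositive, since $\varphi*\hat T$ takes values in $\mathcal A$ and $\Delta V_r$ is an inward normal at $X_r$.

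The matrix $q\Sigma$ is smooth and positive semidefinite, and both it and its gradient have Gaussian decay. Integrating by parts bounds the last term, with its sign, by $\int q\,(\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma\nabla\hat T))$. Moreover,
$$\operatorname{tr}(\Sigma\nabla\hat T)\ge d+\log\det\Sigma+\log\det\nabla\hat T.$$
Extend $S$ to densities on $\mathbb R^d$ by $S(q)=\int q\log(|\mathcal A|q)$. The Jacobian identity gives $\int q\log\det\nabla\hat T=S(q_s)-S(\nu)$.

By joint convexity and data processing, the conditional velocity entropy of the smoothed pair is at most $\mathbb EH(s+\epsilon R)$. Lemma 1 now bounds the second derivative by
$$C\,\mathbb EH(s+\epsilon R)+S(\nu)-S(q_s).$$
This expression is continuous in $s$ and bounds the upper symmetric second derivative of $\frac12W^2(q_s,\nu)$ at every point. It therefore bounds the distributional second derivative.

**Step 3: Limits.** As $\epsilon\to0$, we have $W(q_s,p_s)\to0$ uniformly in $s$, and $\mathbb EH(\cdot+\epsilon R)\to H$ locally in $L^1$. The entropies $S(q_s)$ are uniformly bounded below, and $\liminf S(q_s)\ge S(p_s)$. Fatou's lemma gives (4).

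For unbounded speeds, condition on the conserved event $\{|V|\le B\}$ and let $B\to\infty$. The constants in (3) converge, and the position laws converge in total variation. After eliminating $H$ by (3), lower semicontinuity of $S$ and Fatou's lemma again give (4).

Finally, $h\mapsto\frac12\mathbb E|X_{s+h}-TX_s|^2$ touches $w(s+h)$ from above at zero. Its derivative there is $\mathbb E[V_s\cdot(X_s-TX_s)]$, since $X_s$ is almost surely an interior point. Integrate (4) twice and use $-S(p_r)\le-S(p_s)+H(r)$, which follows from (3). ∎

### A.2 Controlling the Entropy Within a Step

We measure the roughness of $\mu$ by the gain of one proximal step for the entropy (Jordan et al., 1998):
$$J_\eta(\mu)=\sup_\nu\big\{S(\mu)-S(\nu)-W^2(\mu,\nu)/\eta\big\}.$$
This quantity is nonnegative and increasing in $\eta$. Replace $\nu$ by the point a fraction $1/k$ along the geodesic from $\mu$ to $\nu$. Convexity of $S$ then gives
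$$J_{k\eta}(\mu)\le kJ_\eta(\mu)\qquad(k\ge1).\tag{5}$$

**Lemma 3.** *Every flight has the following properties.*

*(a) If $|r-s|\le t$, then $H(r)+W^2(p_r,p_s)/t^2\le C\big(H(s)+J_{t^2}(p_s)\big)$.*

*(b) If $0<\tau\le t$ and $\bar H=\frac1\tau\int_{t-\tau}^tH$, then $J_{t^2}(p_0)\le C(t/\tau)^2\bar H$.*

*Proof.* (a) Let $H^*=\sup_{|r-s|\le t}H(r)$, which is finite. Lemma 2 with $\nu=p_s$ gives $W^2(p_r,p_s)\le C't^2H^*$ for an absolute constant $C'\ge1$. By (3),
$$H(r)=H(s)+S(p_s)-S(p_r)\le H(s)+J_{2C't^2}(p_s)+\tfrac12H^*.$$
Take the supremum over $r$ and apply (5).

(b) Choose $s\in[t-\tau,t-\tau/2]$ with $H(s)\le2\bar H$, and apply Lemma 2 with $h=\tau/2$. Lemma 1 gives $\mathbb E|\mathbb E[V_s|X_s]|^2\le CH(s)$. The linear term is therefore at most $W^2(p_s,\nu)+Ch^2\bar H$. Dropping the left side of Lemma 2, we get
$$S(p_s)-S(\nu)-2W^2(p_s,\nu)/h^2\le C\bar H$$
for every $\nu$. By (5), $J_{2t^2}(p_s)\le C(t/\tau)^2\bar H$.

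Next, $S(p_0)-S(p_s)\le H(s)$, and $W^2(p_s,\nu)\le2W^2(p_0,\nu)+2W^2(p_0,p_s)$. Hence
$$J_{t^2}(p_0)\le H(s)+J_{2t^2}(p_s)+W^2(p_0,p_s)/t^2.$$
Part (a) bounds the last term. ∎

**Lemma 4.** *Let $S(\mu)<\infty$ and $\sigma\le1$, and put $\mathcal E=S(\mu)-S(\mu P)+\sigma^2$. Then $\mathcal E\ge\frac78\sigma^2$ and $J_{t^2}(\mu)\le C\theta\mathcal E$.*

*Proof.* In this proof, position densities are taken with respect to $u$. Write $\mu'=\mu P$ and $B(x,z)=x\log(x/z)-x+z\ge0$.

**Step 1: Entropy balance.** Let $\Gamma$ be the law of $\mathsf t\xi$. From the point $a$, the shift in (1) has law $k(a,y)\Gamma(dy)$. The Gaussian likelihood ratio gives
$$e^{-\sigma^2/8}\,\mathbb E[e^{y\cdot g/2}\mid a]\le k(a,y)\le\mathbb E[e^{y\cdot g/2}\mid a].\tag{6}$$
By joint convexity, $\mathrm{KL}(k(a,\cdot)\Gamma\|\Gamma)\le\sigma^2/8$. The time-one flow preserves $u\otimes\Gamma$, so the chain rule yields
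$$\mathcal D:=\iint B\big(\mu(a)k(a,y),\,\mu'(\mathcal R(a,y))\big)\,u(da)\,\Gamma(dy)\le S(\mu)-S(\mu')+\sigma^2/8.$$
Thus $\mathcal E\ge\mathcal D+\frac78\sigma^2$.

**Step 2: A window of flight times.** Let $\psi$ be the rotation-invariant law under which $|v|^2$ is uniform on $[d-\sqrt d/2,\,d+\sqrt d/2]$. Its covariance is $I$. By Stirling's formula, the $\chi_d^2$ density is at least $c/\sqrt d$ on $\{x\ge d/8,\ |x-d|\le5\sqrt d\}$. So, for $v\sim\psi$,
$$\mathrm{Law}(\alpha v)\le C\phi\quad\text{whenever }\alpha^2\in[\tfrac14,4]\text{ and }|\alpha^2-1|\le3/\sqrt d.\tag{7}$$
In particular, $\psi$ is admissible.

Set $\tau=t\max\{\rho,1/(2\sqrt d)\}$, so that $(t/\tau)^2\le4\theta$. For an independent $s$ uniform on $[t-\tau,t]$, we claim that
$$\mathrm{Law}(sv)\le C\Gamma.\tag{8}$$
If $\tau=\rho t$, then $s$ has the law of $\mathsf t$, and $\psi\le C\phi$ suffices. Otherwise, every possible ratio $\alpha=s/\mathsf t$ satisfies (7), and we average over $s$ and $\mathsf t$.

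**Step 3: An auxiliary flight.** Take $X_0\sim\mu$. Given $X_0=a$, draw $V_0$ from $\psi$ conditioned on $t|v\cdot\nabla Q(a)|\le2$. By Chebyshev's inequality, this event has probability at least $1-\sigma^2/4$. Let $k'(a,v)$ be the resulting density with respect to $\psi$. For $0\le s\le t$,
$$k'(a,v)\le Ck(a,sv),\qquad\int\Big(\sqrt{k'(a,v)}-\sqrt{k(a,sv)}\Big)^2\psi(dv)\le C\sigma^2.\tag{9}$$
The first bound follows from (6) and Jensen's inequality. For the second, both square roots are within $C\sigma$ of $1$ in $L^2(\psi)$. For $k$, this uses (6), $\psi\le C\phi$, and $\|e^{sv\cdot g/2}-1\|_{L^2(\phi)}\le C\sigma$ for $|g|\le G$.

We also need the elementary implication
$$x'\le Cx\quad\Longrightarrow\quad B(x',z)\le C'\big(B(x,z)+(\sqrt{x'}-\sqrt x)^2\big).\tag{10}$$
Indeed, $B(x,z)$ is comparable to $(\sqrt x-\sqrt z)^2(1+\log_+(x/z))$. If $x\le4z$, then (10) follows from the triangle inequality. If $x>4z$, then $B(x,z)$ is comparable to $x(1+\log(x/z))$, which bounds $B(x',z)$ up to a constant.

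Replacing $p_s$ by $\mu'$ in the definition of $H(s)$ can only increase it. Pulling back along the flow gives
$$H(s)\le\iint B\big(\mu(a)k'(a,v),\,\mu'(\mathcal R(a,sv))\big)\,u(da)\,\psi(dv).$$
Apply (9) and (10), average over $s\in[t-\tau,t]$, and use (8). We obtain $\bar H\le C(\mathcal D+\sigma^2)\le C\mathcal E$. Since $p_0=\mu$, Lemma 3(b) completes the proof. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

**Proposition 1.** *Let $\sigma\le1$, and put $\beta=C_1\theta\bar\delta$ for a sufficiently large absolute constant $C_1\ge1$. For all $\mu,\nu$ of finite entropy,*
$$W^2(\mu P,\nu)+\beta S(\mu P)\le W^2(\mu,\nu)+\beta S(\mu)-\bar\delta\Big[F(\mu)-F(\nu)+\frac m2W^2(\mu,\nu)\Big]+\beta\sigma^2 .$$

*Proof.* Condition on $\mathsf t$. A step of (1) is a flight of duration $\mathsf t$ with $X_0\sim\mu$, $V_0=\xi+\mathsf tg/2$ and reference law $\phi$. Here $H(0)\le\sigma^2/8$. By Lemmas 3(a) and 4, $H\le C\theta\mathcal E$ on $[0,t]$.

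The linear term in Lemma 2, with $s=0$ and $h=\mathsf t$, is
$$\mathsf t^2\int\nabla Q(a)\cdot(a-Ta)\,d\mu\le\mathsf t^2\Big[\mu(Q)-\nu(Q)-\frac m2W^2(\mu,\nu)\Big],$$
by Assumption 2. Since $F(\mu)=S(\mu)-\mu(Q)+\log u(e^Q)$, Lemma 2 gives
$$W^2(p_{\mathsf t},\nu)\le W^2(\mu,\nu)-\mathsf t^2\Big[F(\mu)-F(\nu)+\frac m2W^2(\mu,\nu)\Big]+C_1\theta\,\mathsf t^2\mathcal E .$$
Average over $\mathsf t$, using convexity of $W^2(\cdot,\nu)$ under mixtures. ∎

*Proof of Theorem 1(i).* Lemma 4 gives $S(\mu_k)\le S(\mu_0)+k\sigma^2/8$, so $\tilde\mu=\tilde\mu_n$ has finite entropy. It satisfies $\tilde\mu=\frac1n\mu_0+(1-\frac1n)\tilde\mu P$. The functional $\Lambda=W^2(\cdot,\nu)+\beta S$ is nonnegative and convex under mixtures. Hence $\Lambda(\tilde\mu)-\Lambda(\tilde\mu P)\le\Lambda(\mu_0)/n$. Proposition 1 gives, for every $\nu$ of finite entropy,
$$F(\tilde\mu)-F(\nu)+\frac m2W^2(\tilde\mu,\nu)\le e_n:=\frac{2D^2}{n\delta}+C_1\theta\Big(\frac{S(\mu_0)}n+\sigma^2\Big).\tag{11}$$
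If $m\ge0$, take $\nu=\mu^*$.

If $m<0$, let $\nu_s$ be the Wasserstein gradient flow of the $m$-convex functional $F$, started at $\tilde\mu$. Its squared metric speed and its dissipation rate both equal the relative Fisher information (Ambrosio et al., 2008, Chapters 10–11). Therefore
$$W^2(\tilde\mu,\nu_s)\le s\big(F(\tilde\mu)-F(\nu_s)\big),\qquad F(\nu_s)\le e^{-2s/C_{\rm LS}}F(\tilde\mu).$$
With $s=1/|m|$, (11) yields $F(\tilde\mu)-F(\nu_s)\le2e_n$. Since $(1-e^{-x})^{-1}\le1+1/x$, we get $F(\tilde\mu)\le(2+|m|C_{\rm LS})e_n$.

The bound for $\mu^\delta$ follows by letting $n\to\infty$ and using lower semicontinuity. ∎

*Proof of Theorem 1(ii).* Strong concavity and the Lipschitz bound imply $D\le2G/m$. If $m\beta>1$, then $D^2\le4\beta G^2/m$, which already proves the claim. Assume $m\beta\le1$.

Put $W_k=W(\mu_k,\mu^*)$, $F_k=F(\mu_k)$ and $L_k=W_k^2+\beta(S(\mu_k)-S(\mu^*))$. Since $|S(\mu_k)-S(\mu^*)-F_k|\le GW_k$,
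$$\tfrac12W_k^2-\tfrac12\beta^2G^2\le L_k\le\tfrac32W_k^2+\beta F_k+\tfrac12\beta^2G^2.$$
Proposition 1 with $\nu=\mu^*$ gives
$$L_{k+1}\le L_k-\bar\delta F_k-\frac{m\bar\delta}2W_k^2+\beta\sigma^2\le\Big(1-\frac{m\bar\delta}3\Big)L_k+\frac{m\bar\delta}6\beta^2G^2+\beta\sigma^2.$$
Iterate, and use $\bar\delta\ge\delta/2$ and $\beta^2G^2\le\beta G^2/m$. ∎

*Proof of Corollary 1.* Theorem 1(i) gives $F(\tilde\mu_n)\le1$ for each critic $Q=Q_k(s,\cdot)$. Since $S\ge0$, restricting the partition function to a level set (as in Pan et al., 2020) gives
$$\tilde\mu_n(Q)\ge\log u(e^Q)-1\ge\max Q-2-\log\big(|\mathcal A|/\mathrm{Vol}(1)\big).$$
Each update thus differs from the Bellman optimality update by at most $\gamma$ times this gap. The optimality operator is a $\gamma$-contraction. Summing the errors and restoring $\lambda$ proves the claim. ∎

### A.4 Proof of Theorem 2

**Step 1: Linear response.** Let $P_0$ be the kernel at $G=0$. It preserves $u$ and satisfies a Doeblin condition, so $\mu^\delta\to u$ in total variation as $G\to0$. Draw $a\sim u$ and $y\sim\Gamma$ independently, and set $a'=\mathcal R(a,y)$.

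For bounded $f$, put $h=f-P_0f$, which satisfies $u(h)=0$. Expand the Gaussian likelihood ratio in the identity $\mu^\delta(Pf-f)=0$. This gives
$$\mu^\delta(h)=\tfrac G2\,\mathbb E[y_1f(a')]+o(G),\qquad\text{while}\qquad\mu^*(h)=G\,\mathbb E[a_1h(a)]+o(G).$$
Hence $\mu^\delta(h)-\mu^*(h)=Gb+o(G)$, where
$$b=\mathbb E\big[(a_1+y_1/2)\,(f(a')-f(a))\big].$$
If $b\ne0$, then $h\neq0$, and the entropy inequality with test function $Gbh/u(h^2)$ yields
$$\liminf_{G\to0}\frac{F(\mu^\delta)}{G^2}\ge\frac{b^2}{2u(h^2)}.\tag{12}$$

**Step 2: Bounded $\theta$.** Take $\mathcal A=[0,t]\times[0,1]^{d-1}$ and $f(a)=\cos(\pi a_1/t)$. Unfolding the reflections gives $f(a')=\cos(\pi(a_1+y_1)/t)$. With $z=\pi^2\mathsf t^2/(2t^2)\ge\pi^2/8$, direct integration gives
$$b=\frac{2t}{\pi^2}\,\mathbb E\big[1-(1+z)e^{-z}\big]\ge ct.$$
As $|h|\le2$, the right side of (12) is at least $c\delta$. This proves the theorem when $\theta$ is below any fixed absolute constant.

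**Step 3: Large $\theta$.** Put $\alpha=\theta^{-1/2}=\max\{\rho,d^{-1/2}\}$. Let $\mathcal A$ be the unit ball and choose $\delta$ so that $\mathbb E|y|=2\pi+\alpha$. Then $\delta$ is comparable to $1/d$. Rescaling the ball gives any prescribed $\delta$ and leaves $F(\mu^\delta)/\sigma^2$ unchanged.

Below, $O(\cdot)$ is meant in $L^q$ for each fixed $q$. The variable $\vartheta=|y|-2\pi$ has mean $\alpha$ and is $O(\alpha)$.

Write $\hat a=a/|a|$ and $\hat y=y/|y|$. Let $e$ be the unit vector along the component of $y$ orthogonal to $a$. The path stays in the plane of $\hat a$ and $e$. All its chords have the same distance $\ell$ from the origin, and
$$1-\ell\le1-\ell^2=1-|a|^2+(a\cdot\hat y)^2=O(1/d).$$
The distance of the particle from the origin stays in $[\ell,1]$, so its angular speed per unit length lies in $[\ell,1/\ell]$. Consequently,
$$\big|a'-\hat a\cos|y|-e\sin|y|\big|\le C(1+|y|)(1-\ell),$$
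where the bound is trivial if $\ell<\frac12$. Thus $a'-a=\vartheta e+O(\alpha^2)$.

By symmetry, $\mathbb E[\vartheta e\mid a]=0$. Also, $a\cdot e=0$ and $y\cdot e=2\pi+O(\alpha)$. For $f(a)=a_1$, rotation invariance gives
$$b=\frac1d\,\mathbb E\big[(a+y/2)\cdot(a'-a)\big]=\frac{\pi\alpha+O(\alpha^2)}d,\qquad u(h^2)=\frac1d\,\mathbb E\big|\mathbb E[a'-a\mid a]\big|^2\le\frac{C\alpha^4}d.$$
For small $\alpha$, the right side of (12) is at least $c/(d\alpha^2)\ge c'\theta\delta$. ∎

### A.5 Proof of Theorem 3

Let $w=1/N$, and let $y$ denote the shift in (1). Its law does not depend on the current point.

**Step 1: Closing the gaps.** The shifts taking $a$ to $a'$ lie in
$$(\pm a_1'-a_1+2w\mathbb Z)\times(\pm a_2'-a_2+2\mathbb Z),$$
and $\mathcal R(a,\cdot)$ is a local isometry almost everywhere. The transition densities are therefore bounded uniformly in $\eta$. Invariant densities exist by weak compactness and obey the same bound.

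As $\eta\to0$, the kernel converges in total variation, for almost every start, to the kernel with closed walls. Every weak-* limit of invariant densities is thus invariant for that kernel. It has the form $\sum_i\omega_i\nu_i$, where the $\nu_i$ are translates of the unique invariant law of one closed cell. Under $\nu_i$, the height $a_2$ is uniform and independent of $a_1$.

**Step 2: Flux balance.** Condition on $(a_1,y_1,\mathsf t)$. This fixes the times $s_1<\dots<s_K$ at which the horizontal coordinate lies in $w\mathbb Z$, whether the path reflects or passes through. Here $K\le1+|y_1|/w$.

Let $E_j$ be the event that the height at time $s_j$ is below $\eta$. The vertical motion is a folded Gaussian flight, unaffected by the interior walls. Hence:

- $\int\Pr(E_j)\,da_2=\eta$;
- $\Pr(E_j)/\eta$ converges in $L^1(da_2)$ to a probability density;
- $\int\Pr(E_j\cap E_l)\,da_2=O(\eta^2)$ for $j\ne l$.

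If only $E_j$ occurs, the path follows the closed-cell path until time $s_j$. It then passes to the adjacent cell, provided the wall is interior, and stays there. By dominated convergence, the probability of ending across a given wall, divided by $\eta$, converges in $L^1(da)$.

In stationarity, the flows across each wall in the two directions are equal. In the limit this gives
$$\omega_iK_+=\omega_{i+1}K_-,$$
where $K_+$ and $K_-$ are the mean numbers of hits per step on the right and left walls of a closed cell in equilibrium. These equations determine the limit as $\eta\to0$.

**Step 3: Narrow cells.** Hits alternate between the two walls, and the sign of $y_1$ decides which comes first. As $w\to0$,
$$K_++K_-=\frac{\mathbb E|y_1|}w+O(1),\qquad K_+-K_-=\mathbb E\big[\operatorname{sign}(y_1)\mathbf 1\{K\text{ odd}\}\big]=\tfrac12\,\mathbb E\operatorname{sign}(y_1)+o(1).$$
The second limit is uniform in the starting point. Indeed, on each half-line the parity of $K$ alternates on intervals of length $w$, and $y_1$ has a fixed density.

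It follows that $\omega_{i+1}/\omega_i=1+(\chi_\delta+o(1))w$, where
$$\chi_\delta=\frac{\mathbb E\operatorname{sign}(y_1)}{\mathbb E|y_1|}.$$
So the limit as $N\to\infty$ has density proportional to $e^{\chi_\delta a_1}$.

Finally, $y_1=\mathsf t\xi_1+\mathsf t^2G/2$. As $\delta\to0$,
$$\mathbb E\operatorname{sign}(y_1)\sim\sqrt{2/\pi}\;\frac G2\,\mathbb E\mathsf t,\qquad\mathbb E|y_1|\sim\sqrt{2/\pi}\;\mathbb E\mathsf t.$$
Hence $\chi_\delta\to G/2$. Restoring $\lambda$, the limiting density is proportional to $e^{Q/(2\lambda)}$. ∎
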